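\documentclass[pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\Tr{\operatorname{Tr}}
\def\Sym{\operatorname{Sym}}
\def\Bin{\operatorname{Bin}}
\def\cost{\operatorname{cost}}
\def\Fq{F_{\mathrm{q}}}
\def\Fp{F_{\mathrm{p}}}
\def\Mq{M_{\mathrm{q}}}
\def\Mp{M_{\mathrm{p}}}
\allowdisplaybreaks

\begin{document}

\title{Non-asymptotic capacities of extendible and high-loss channels\\ beyond the pretty strong converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The resource theory of unextendibility bounds the number of qubits that a $k$-extendible channel can carry when the error is below $1-1/k$. We treat larger errors, for entanglement and secret-key generation assisted by forward classical communication. For every finite-dimensional $k$-extendible channel and every positive integer $w\le k-1$, a protocol with $n$ channel uses and target dimension $M$ has fidelity at most $k^{-w}+O(n^{w-1}/M)$. The case $w=1$ is the known bound. For $k\ge3$, only $O(\log n)$ qubits or secret bits can be sent at any fixed error below one. For erasure, amplitude damping and pure-loss channels of transmissivity $\eta\le1/(w+2)$, the optimal number is $w\log_2n+O(1)$ when the required fidelity lies strictly between $\eta^{w+1}$ and $\eta^w$. For the pure-loss channel with $\eta<1/2$ and no energy constraint, we also find the optimal fidelity exactly at finite blocklength. It is the average of $\eta^{j}$ over the $M$ Fock states of lowest photon number $j$, provided that these states have at most $w\le1/\eta-1$ photons and that $n+w\le(1/\eta-1)^2+1$. Without the last condition, the same code is optimal to within three qubits.
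\end{abstract}

\maketitle

\section{Introduction}

Suppose that Alice uses a noisy channel $n$ times and may also send classical messages to Bob. With what fidelity can they establish a maximally entangled state of Schmidt rank $M$, or a secret key with $M$ values? This is the problem of non-asymptotic capacity. It is meaningful even for channels of zero capacity, such as an optical link that loses more than half of its light.

Kaur, Das, Wilde and Winter approached the problem through the resource theory of unextendibility \cite{KDWW19,KDWW21}. For a $k$-extendible channel, they proved that the fidelity obeys
\begin{equation}\label{eq:kdww}
F\le\frac1k+\frac1M\left(1-\frac1k\right)
\end{equation}
for all $n$, which sharpens the pretty strong converse of Morgan and Winter \cite{MW14}. Hence $M$ is bounded if the error $\varepsilon=1-F$ is below $1-1/k$. Their method cannot reach larger errors, because a free $k$-extendible operation prepares a state of fidelity at least $1/k$ for every $M$.

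Exponential strong converses have since been proved for antidegradable channels \cite{KBKBW26} and for all finite-dimensional channels \cite{CT26,BT26}, and a strong converse is known for the pure-loss channel \cite{Wil26}. For the channels considered here, these results imply that the rate vanishes at every fixed $\varepsilon<1$. They do not determine how many qubits can be sent. For instance, the finite-blocklength estimate of \cite{KBKBW26} gives $\log_2M=O(\sqrt n\log n)$.

We prove three results in this regime. Each holds for both entanglement and secret key, with forward classical communication and without feedback.
\begin{enumerate}
\item The bound \eqref{eq:kdww} is the first in a sequence (Theorem~\ref{thm:converse}). For every finite-dimensional $k$-extendible channel with output $B$, and for $1\le w\le k-1$,
\begin{equation}\label{eq:intro}
F\le k^{-w}+\frac1M\sum_{s=0}^{w-1}\binom ns(|B|+1)^s\left(k^{-s}-k^{-w}\right).
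\end{equation}
For $k\ge3$, a second bound covers all $w$ and gives $\log_2M=O(\log n)$ at every fixed $\varepsilon<1$.

\item For the pure-loss bosonic channel of transmissivity $\eta<1/2$, with no energy constraint, the optimal fidelity is exactly
\begin{equation}\label{eq:F0}
F_0(n,M)\coloneqq\frac1M\sum_{m=1}^M\eta^{|\mathbf j_m|},
\end{equation}
where $|\mathbf j_1\rangle,|\mathbf j_2\rangle,\ldots$ are the $n$-mode Fock states in order of total photon number $|\mathbf j|$ (Theorem~\ref{thm:loss}). This holds if $M\le\binom{n+w}{w}$ for an integer $1\le w\le1/\eta-1$ with $n+w\le(1/\eta-1)^2+1$. At $20$~dB of loss, it covers up to $99$ photons in up to $9703$ modes. For larger $n$, the code that achieves \eqref{eq:F0} remains optimal to within three qubits.

\item For erasure, amplitude damping and pure-loss channels with $\eta<1/2$, the optimal code size follows a staircase (Theorem~\ref{thm:stairs}):
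\begin{equation}
\log_2M=w\log_2n+O(1)\qquad\text{if }\eta^{w+1}<1-\varepsilon<\eta^w\text{ and }w\le1/\eta-2.
\end{equation}
If $\eta\le1/7$, then every integer $w\ge0$ is the exact coefficient on some interval of errors.
\end{enumerate}

A simple protocol explains the staircase. A photon spread over $n$ time bins carries $\log_2n$ qubits and arrives with probability $\eta$. Thus $w$ photons carry about $w\log_2n$ qubits with fidelity $\eta^w$. One could try to do better by adding redundant photons. By no-cloning, any two sets of photons that each suffice for decoding must then have at least $w$ photons in common. This is the setting of the Erd\H os--Ko--Rado problem for $w$-intersecting families, in which redundancy helps precisely when $\eta>1/(w+1)$. Our converse shows that the same threshold governs arbitrary quantum codes, which need not have a definite photon number or a definite family of decoding sets.

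Two restrictions remain. We do not prove \eqref{eq:F0} to be exact at all blocklengths. Also, for $w>1/\eta-1$ we only bracket the error at which the $w$th step begins.

Section~\ref{sec:prelim} defines the tasks. Section~\ref{sec:framework} develops a one-shot converse, which Section~\ref{sec:bounds} applies to extendible channels. Section~\ref{sec:examples} treats the pure-loss, erasure and amplitude damping channels, and Section~\ref{sec:concl} lists open questions. Three auxiliary proofs are in the appendices.

\textit{Note on related work}: The case $w=1$ is known. Singh \emph{et al.}\ extended \eqref{eq:kdww} to secret keys \cite{SHPW25}. Ahmed and Smith connected fractional extendibility to Kneser graphs \cite{AS26}. Building on this, Castro-Landolt, Ahmed and Smith showed that the optimal fidelity for one qudit over the $d$-dimensional erasure channel with $\eta\le1/2$ tends to $\eta+(1-\eta)/d$ as $n\to\infty$ \cite{CAS26}. Our erasure code uses single-excitation Dicke states, as theirs does. Kondra \emph{et al.}\ used signed weights on overlapping decoders \cite{KBKBW26}. Beigi and Tomamichel approximated the Stinespring projector by operators of small projective tensor norm \cite{BT26}. Proposition~\ref{prop:oneshot} is close in spirit to both, but its one-sided approximation and its cost allow it to hold with equality. The first certificate in Lemma~\ref{lem:cert} is essentially the one in Friedgut's version \cite{Fri08} of Wilson's theorem \cite{Wil84}. The second uses a device of Szehr and Zarouf \cite{SZ21}, who multiplied a power of a Blaschke factor by $1-x^2$ to flatten its coefficients.

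\section{Preliminaries}\label{sec:prelim}

\subsection{Channels and extendibility}

Hilbert spaces are separable, $|B|$ is the dimension of $B$, and $\|\cdot\|$ is the vector or operator norm. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. We describe a channel $\mathcal N_{A\to B}$ by an isometric extension $V:A\to B\otimes E$, and we suppress identity operators.

A finite-dimensional channel $\mathcal N_{A\to B}$ is \emph{$k$-extendible} if it is the marginal of a channel from $A$ to $B_1\cdots B_k$ whose Choi operator is invariant under permutations of the outputs. Equivalently, $\mathcal N_{A\to B}(\rho_{RA})$ is a $k$-extendible state for every input $\rho_{RA}$.

Throughout, $\eta\in(0,1/2]$ denotes either $1/k$ or a transmissivity, and
\begin{equation}
\theta\coloneqq\frac{\eta}{1-\eta}.
\end{equation}
The condition $w\le1/\eta-1$ then reads $w\theta\le1$.

The $d$-dimensional \emph{erasure channel} has the isometric extension
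\begin{equation}\label{eq:erasure}
V|\xi\rangle=\sqrt\eta\,|\xi\rangle_B|\bot\rangle_E+\sqrt{1-\eta}\,|\bot\rangle_B|\xi\rangle_E,
\end{equation}
where $|\bot\rangle$ is orthogonal to all inputs. For $x\in\mathbb C^n$, let $|x)\coloneqq\sum_{\mathbf j}x^{\mathbf j}(\mathbf j!)^{-1/2}|\mathbf j\rangle$ be an unnormalized coherent state of $n$ modes, so that $(x'|x)=\exp\langle x',x\rangle$. Then $n$ uses of the \emph{pure-loss channel} are described by
\begin{equation}
V^{\otimes n}|x)=|\sqrt\eta\,x)_{B^n}\,|\sqrt{1-\eta}\,x)_{E^n}.
\end{equation}
Restricting each input mode to at most one photon gives the \emph{amplitude damping channel}.

\subsection{Entanglement and secret-key generation}

In an $(n,M)$ protocol, Alice draws a discrete variable $X$ and prepares a state $\rho^X_{KA^n}$ with $|K|=M$. She sends $A^n$ through $\mathcal N^{\otimes n}$ and announces $X$. Bob applies a channel $\mathcal D^X_{B^n\to\hat K}$ with $|\hat K|=M$. Since there is no feedback, this includes protocols with one-way LOCC between the channel uses.

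The \emph{entanglement fidelity} of the protocol is the overlap of the final state of $K\hat K$ with the maximally entangled state $\Phi$. To define its \emph{key fidelity}, measure $K$ and $\hat K$ in the standard basis and call the resulting state $\omega$. The key fidelity is
\begin{equation}
\sup_{\sigma}F\big(\omega_{K\hat KXE^n},\overline\Phi_{K\hat K}\otimes\sigma_{XE^n}\big),\qquad\overline\Phi\coloneqq\frac1M\sum_m|m,m\rangle\!\langle m,m|.
\end{equation}
Let $\Fq(n,M)$ and $\Fp(n,M)$ be the suprema of these two fidelities over all protocols. Let $\Mq(n,\varepsilon)$ and $\Mp(n,\varepsilon)$ be the suprema of the $M$ for which some protocol has the respective fidelity at least $1-\varepsilon$. The non-asymptotic quantum and private capacities are $\frac1n\log_2\Mq$ and $\frac1n\log_2\Mp$.

Uhlmann's theorem and data processing show that the key fidelity of a protocol is at least its entanglement fidelity. We therefore prove converses for keys and construct codes for entanglement. Our converses use only the following consequence of the privacy test of \cite{HHHO09,WTB17}; see also \cite{SHPW25}. A proof is given in Appendix~\ref{app:test}.

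\begin{lemma}\label{lem:test}
Let $F'<\Fp(1,M)$. There are a system $R$, a unit vector $\phi\in R\otimes A$ and an operator $0\le\Lambda_{RB}\le I$ such that $\langle V\phi|\Lambda|V\phi\rangle\ge F'$ and
\begin{equation}\label{eq:monogamy}
|\langle a|\Lambda_{RB}\Lambda_{RB'}|b\rangle|\le\frac1M\sqrt{\langle a|\Lambda_{RB}|a\rangle\langle b|\Lambda_{RB'}|b\rangle}
\end{equation}
for all $a,b\in R\otimes B\otimes B'\otimes D$. Here $B'$ is a copy of $B$, and $D$ is any system.
\end{lemma}

\section{Framework for converse bounds from exchange operators}\label{sec:framework}

\subsection{A one-shot bound}

An exchange operator extracts a second receiver from the environment, swaps it with Bob, and applies the adjoint of the extraction. The extraction need not be isometric.

\begin{definition}[Exchange operator]
Let $J:E\to B'\otimes D$ be bounded, let $u$ be a self-adjoint contraction on $D$, and let $\mathbb F$ swap $B$ and $B'$. The associated exchange operator on $B\otimes E$ is
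\begin{equation}
T_{J,u}\coloneqq(I_B\otimes J)^\dagger(\mathbb F\otimes u)(I_B\otimes J).
\end{equation}
We write $T_J\coloneqq T_{J,I}$ and $\cost(T)\coloneqq\inf\{\|J\|^2:T=T_{J,u}\}$.
\end{definition}

Exchange operators are self-adjoint, and $\|T\|\le\cost(T)$. Rescaling $J$, changing the sign of $u$, and taking direct sums or tensor products of the spaces $D$ give
\begin{equation}\label{eq:rules}
\cost(rT+r'T')\le|r|\cost(T)+|r'|\cost(T'),\qquad\cost(T\otimes T')\le\cost(T)\cost(T')
\end{equation}
for real $r,r'$. If $B$ is finite-dimensional, take $J=\sum_i|i\rangle_{B'}|i\rangle_{D_1}\otimes I_E$ with $D=D_1E$. Then $T_J=I_{BE}$, so that
\begin{equation}\label{eq:idcost}
\cost(I_{BE})\le|B|.
\end{equation}

\begin{proposition}\label{prop:oneshot}
Let $V$ be an isometric extension of a channel. If $VV^\dagger\le\lambda I+T$ for some $\lambda\ge0$ and some exchange operator $T$, then
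\begin{equation}
\Fp(1,M)\le\lambda+\frac{\cost(T)}{M}.
\end{equation}
\end{proposition}

\begin{proof}
Take $\phi$ and $\Lambda$ from Lemma~\ref{lem:test}, and set $\psi=V\phi$, $p=\langle\psi|\Lambda|\psi\rangle$ and $v=\Lambda\psi$. Since $\Lambda^2\le\Lambda$ and $VV^\dagger\psi=\psi$,
\begin{equation}
\|v\|^2\le p,\qquad\langle v|VV^\dagger|v\rangle\ge|\langle\psi|v\rangle|^2=p^2.
\end{equation}
Write $T=T_{J,u}$, and put $a=J\psi$ and $b=(\mathbb F\otimes u)a$. The operators $J$ and $u$ commute with $\Lambda$, so
\begin{equation}
\langle v|T|v\rangle=\langle a|\Lambda_{RB}\Lambda_{RB'}|b\rangle,\qquad\langle b|\Lambda_{RB'}|b\rangle\le\langle a|\Lambda_{RB}|a\rangle\le\|J\|^2p.
\end{equation}
The hypothesis and \eqref{eq:monogamy} now give $p^2\le\lambda p+\|J\|^2p/M$. Hence $F'\le p\le\lambda+\|J\|^2/M$. It remains to optimize over $F'$ and $J$.
\end{proof}

\subsection{Exchange operators of extendible channels}

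Extendibility enters our argument as a lower bound on the spectrum of one exchange operator.

\begin{lemma}\label{lem:T0}
Let $\mathcal N$ be a finite-dimensional $k$-extendible channel with $\eta=1/k$, or an erasure channel with $\eta\le1/2$. There are an isometric extension $V$ and an exchange operator $T_0$ with
\begin{equation}
\cost(T_0)\le1,\qquad T_0V=V,\qquad-\theta I\le T_0\le I.
\end{equation}
\end{lemma}

\begin{proof}
In the first case, take the canonical purification of the permutation-invariant Choi operator. It is invariant under simultaneous permutations of the outputs $B_i$ and their mirror systems $C_i$. It therefore defines an isometric extension $V:A\to\Sym^k(BC)\otimes G$, which we regard as mapping into $B_1\otimes E$ with
\begin{equation}
E=C_1\otimes\Sym^{k-1}(BC)\otimes G.
\end{equation}
Let $J$ be the inclusion of $E$ into $B_2\otimes D$, where $D=C_1C_2(BC)^{\otimes(k-2)}G$, and let $u$ swap $C_1$ and $C_2$. Then $T_0=T_{J,u}$ is the compression to $B_1\otimes E$ of the transposition of the first two pairs.

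A permutation of the $k$ pairs compresses to $I$ if it fixes the first pair, and to $T_0$ otherwise. Hence $\frac1k(I+(k-1)T_0)$ is the projector onto $\Sym^k(BC)\otimes G$. The claims follow because $\theta=1/(k-1)$.

For the erasure channel, use \eqref{eq:erasure} and $T_0=T_J$, where $J$ is the isometry
\begin{equation}
J|\bot\rangle=|\bot\rangle|\bot\rangle,\qquad J|\xi\rangle=\sqrt\theta\,|\xi\rangle|\bot\rangle+\sqrt{1-\theta}\,|\bot\rangle|\xi\rangle.
\end{equation}
Then $T_0$ fixes $|\bot\rangle|\bot\rangle$ and maps $|\xi\rangle|\xi'\rangle$ to $\theta|\xi'\rangle|\xi\rangle$. On the span of $|\xi\rangle|\bot\rangle$ and $|\bot\rangle|\xi\rangle$, it acts as
\begin{equation}
\begin{pmatrix}0&\sqrt\theta\\ \sqrt\theta&1-\theta\end{pmatrix}.
\end{equation}
This matrix has eigenvalues $1$ and $-\theta$, and it fixes $(\sqrt\eta,\sqrt{1-\eta})$.
\end{proof}

\subsection{Scalar certificates}

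Given real numbers $\ell_0,\ldots,\ell_{w-1}$ and a scalar or operator-valued power series $f(g)=\sum_sf_sg^s$, write $\ell[f]\coloneqq\sum_{s<w}\ell_sf_s$. Let
\begin{equation}
z(g)\coloneqq g-(1-g)\theta=\frac{g-\eta}{1-\eta}.
\end{equation}

\begin{definition}[Certificate]
We call $\ell$ a certificate of order $w$ and level $\lambda\ge0$ if the numbers $\mu_j\coloneqq\ell[z^j]$ satisfy $\mu_0\ge1-\lambda$ and $\mu_j\ge-\lambda$ for all $j\ge1$.
\end{definition}

For $w\ge1$, define
\begin{equation}\label{eq:lambda}
\lambda_w\coloneqq\begin{cases}\eta^w&\text{if }w\theta\le1,\\[1mm]
\theta^w\sqrt{\dfrac{2}{(w-1)\theta(1-\theta^2)}}&\text{if }w\theta>1\text{ and }\theta<1.\end{cases}
\end{equation}

\begin{lemma}\label{lem:cert}
(a) If $w\theta\le1$, then $\ell_s=\eta^s-\eta^w$ is a certificate of order $w$ and level $\eta^w$.

(b) If $w\theta>1$ and $\theta<1$, there is a certificate of order $w$ and level $\lambda_w$.
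\end{lemma}

\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:cert}. We have $\mu_0=1-\eta^w$. Also, $\ell[(1-z)g^s]$ equals $\eta^s$ for $s<w$ and vanishes for $s\ge w$. Expanding $z^j=((1+\theta)g-\theta)^j$ and using $(1+\theta)\eta=\theta$, we get
\begin{equation}
\mu_j-\mu_{j+1}=(-\theta)^j\sum_{s=0}^{w-1}(-1)^s\binom js.
\end{equation}
The right-hand side is $1$ for $j=0$, and it is $(-1)^{j+w-1}\theta^j\binom{j-1}{w-1}$ for $j\ge1$. Thus, for $j\ge1$,
\begin{equation}
\mu_j+\eta^w=\sum_{i=w}^{j-1}(-1)^{i-w}\theta^i\binom{i-1}{w-1}.
\end{equation}
The ratio of consecutive absolute values in this sum is $\theta i/(i-w+1)\le w\theta\le1$. The sum is empty or starts with a positive term, so it is nonnegative.
\end{proof}

\section{Bounds on the non-asymptotic capacities of extendible channels}\label{sec:bounds}

\begin{theorem}\label{thm:converse}
Let $\mathcal N_{A\to B}$ be a finite-dimensional $k$-extendible channel with $\eta=1/k$, or an erasure channel with $\eta\le1/2$. The following bounds hold for all $n$ and $M$.

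(a) If $1\le w\le1/\eta-1$, then
\begin{equation}
\Fq(n,M)\le\Fp(n,M)\le\eta^w+\frac1M\sum_{s=0}^{w-1}\binom ns(|B|+1)^s\left(\eta^s-\eta^w\right).
\end{equation}

(b) If $\eta<1/2$, then for every $w\ge1$ there is a constant $C$, depending only on $\eta$ and $w$, such that
\begin{equation}
\Fp(n,M)\le\lambda_w+\frac{C\,(n|B|)^{w-1}}{M}.
\end{equation}
\end{theorem}

\begin{proof}
Take $V$ and $T_0$ from Lemma~\ref{lem:T0}. Given a certificate $\ell$ of order $w$ and level $\lambda$, define
\begin{equation}
T\coloneqq\ell\big[(gI+(1-g)T_0)^{\otimes n}\big].
\end{equation}
On a product of eigenvectors of $T_0$ with eigenvalues $\kappa_1,\ldots,\kappa_n\in[-\theta,1]$, the operator $T$ has the eigenvalue
\begin{equation}
\ell\Big[\prod_{i=1}^n\big(g+(1-g)\kappa_i\big)\Big].
\end{equation}
This expression is affine in each $\kappa_i$, so its minimum over $[-\theta,1]^n$ is attained at a vertex. At a vertex with $j$ coordinates equal to $-\theta$, its value is $\mu_j$. Hence $\lambda I+T\ge0$.

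The range of $V^{\otimes n}$ lies in an eigenspace of $\lambda I+T$ with eigenvalue $\lambda+\mu_0\ge1$. Therefore
\begin{equation}
(VV^\dagger)^{\otimes n}\le\lambda I+T.
\end{equation}

The coefficient of $g^s$ in $(T_0+g(I-T_0))^{\otimes n}$ is a sum of $\binom ns$ tensor products. Each has $s$ factors $I-T_0$ and $n-s$ factors $T_0$. By \eqref{eq:rules} and \eqref{eq:idcost},
\begin{equation}
\cost(T)\le\sum_{s<w}|\ell_s|\binom ns(|B|+1)^s.
\end{equation}
Both parts now follow from Lemma~\ref{lem:cert} and from Proposition~\ref{prop:oneshot} applied to $\mathcal N^{\otimes n}$.
\end{proof}

Since $\lambda_w\to0$ when $\eta<1/2$, part (b) reaches every error below one.

\begin{corollary}\label{cor:log}
Let $\mathcal N_{A\to B}$ be finite-dimensional and $k$-extendible with $k\ge3$, and fix $\varepsilon<1$. If $w\ge0$ is the least integer with $\lambda_{w+1}<1-\varepsilon$, then
\begin{equation}
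\log_2\Mq(n,\varepsilon)\le\log_2\Mp(n,\varepsilon)\le w\log_2(n|B|)+C
\end{equation}
for all $n$, where $C$ depends only on $k$ and $\varepsilon$.
\end{corollary}

\begin{remark}
The same bounds hold for one-way distillation of entanglement or key from $n$ copies of a finite-dimensional $k$-extendible state $\rho_{AB}$. Indeed, on the support of $\rho_A$, the operator $\rho_A^{-1/2}\rho_{AB}\rho_A^{-1/2}$ is the Choi operator of a $k$-extendible channel. That channel produces $\rho_{AB}$ from a purification of $\rho_A$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Pure-loss channel}

Here $|B|=\infty$, so Theorem~\ref{thm:converse} does not apply. We replace \eqref{eq:idcost} by exchange operators built from a beamsplitter with a Fock state in its spare port. Let
\begin{equation}
N_s\coloneqq\binom{n+s-1}{s}
\end{equation}
be the number of Fock states with $s$ photons, so that $\sum_{s\le w}N_s=\binom{n+w}{w}$. The quantity in \eqref{eq:F0} can be written as
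\begin{equation}\label{eq:F0shell}
F_0(n,M)=\eta^w+\frac1M\sum_{s<w}N_s(\eta^s-\eta^w)\qquad\text{if }\binom{n+w-1}{w-1}\le M\le\binom{n+w}{w}.
\end{equation}

\begin{theorem}\label{thm:loss}
Consider the pure-loss channel with $0<\eta<1/2$ and no energy constraint. In (a) and (b), suppose that $1\le w\le1/\eta-1$ and $M\le\binom{n+w}{w}$.

(a) If $n+w\le(1/\eta-1)^2+1$, then
\begin{equation}
\Fq(n,M)=\Fp(n,M)=F_0(n,M).
\end{equation}

(b) For every $n$, and every $M'\ge\mathrm e^2M$,
\begin{equation}
\Fp(n,M')\le F_0(n,M)\le\Fq(n,M).
\end{equation}

(c) For every $w\ge1$ there is a constant $C$, depending only on $\eta$ and $w$, such that $\Fp(n,M)\le\lambda_w+Cn^{w-1}/M$ for all $n$ and $M$.
\end{theorem}

The converse rests on an identity. Let $b_i$ and $e_i$ be the annihilation operators of Bob and the environment. Let $\mathsf N$ be the total photon number of the $n$ modes $\sqrt{1-\eta}\,b_i-\sqrt\eta\,e_i$. These modes correspond to the vacuum port of the channel, so $(VV^\dagger)^{\otimes n}$ is the projector onto the kernel of $\mathsf N$.

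Let $U$ be the beamsplitter unitary defined by
\begin{equation}
U|y)|t)=|\sqrt\theta\,y+\sqrt{1-\theta}\,t)_{B'}\,|\sqrt{1-\theta}\,y-\sqrt\theta\,t)_D,
\end{equation}
and set $J_{\mathbf j}\coloneqq U(I\otimes|\mathbf j\rangle)$ and $S_j\coloneqq\sum_{|\mathbf j|=j}T_{J_{\mathbf j}}$. Each $J_{\mathbf j}$ is an isometry, so $\cost(S_j)\le N_j$.

\begin{lemma}\label{lem:boson}
Let $\beta\coloneqq\theta/(1-\theta)$. For all sufficiently small complex $g$,
\begin{equation}\label{eq:boson}
z(g)^{\mathsf N}=\sum_{j\ge0}\frac{(1+\beta)^jg^j}{(1+\beta g)^{n+j}}\,S_j.
\end{equation}
\end{lemma}

\begin{proof}
Both sides are norm-analytic near $g=0$, because $|z(0)|=\theta<1$ and $\|S_j\|\le N_j$. It suffices to compare their matrix elements between $|x')|y')$ and $|x)|y)$. Put
\begin{equation}
c=x-\sqrt\theta\,y,\qquad c'=x'-\sqrt\theta\,y',\qquad Q=\langle x',x\rangle+\langle y',y\rangle-\langle c',c\rangle.
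\end{equation}
The modes counted by $\mathsf N$ have amplitude $\sqrt{1-\eta}\,c$, and $(z(g)-1)(1-\eta)=g-1$. The matrix element of $z(g)^{\mathsf N}$ is therefore $\exp(Q+g\langle c',c\rangle)$.

Next, the matrix element of $U^\dagger\mathbb FU$ between $|x')|y')|t')$ and $|x)|y)|t)$ is a product of three overlaps of coherent states. It equals
\begin{equation}
\exp\Big(Q+\sqrt{1-\theta}\,\langle c',t\rangle+\sqrt{1-\theta}\,\langle t',c\rangle+\theta\langle t',t\rangle\Big).
\end{equation}
The matrix element of $T_{J_{\mathbf j}}$ is $\mathbf j!$ times the coefficient of $\overline{t'}^{\,\mathbf j}t^{\mathbf j}$ in this expression, namely
\begin{equation}
\mathrm e^Q\prod_{a=1}^n\sum_{i=0}^{j_a}\binom{j_a}{i}\theta^{j_a-i}\,\frac{\big((1-\theta)\overline{c'_a}c_a\big)^i}{i!}.
\end{equation}
Multiply by $h^{|\mathbf j|}$ and sum over $\mathbf j$, using $\sum_j\binom ji\theta^{j-i}h^j=h^i/(1-\theta h)^{i+1}$. The matrix element of $\sum_jh^jS_j$ is thus
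\begin{equation}
(1-\theta h)^{-n}\exp\Big(Q+\frac{(1-\theta)h}{1-\theta h}\langle c',c\rangle\Big).
\end{equation}
For $h=(1+\beta)g/(1+\beta g)$, we have $1-\theta h=1/(1+\beta g)$ and $(1-\theta)h/(1-\theta h)=g$. This gives \eqref{eq:boson}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
For achievability, Alice prepares the truncated squeezed state
\begin{equation}
Z^{-1/2}\sum_{m=1}^M\eta^{|\mathbf j_m|/2}|m\rangle_K|\mathbf j_m\rangle_{A^n},\qquad Z=\sum_{m=1}^M\eta^{|\mathbf j_m|},
\end{equation}
and Bob relabels $|\mathbf j_m\rangle$ as $|m\rangle$. The Kraus operator for losing no photon multiplies $|\mathbf j\rangle$ by $\eta^{|\mathbf j|/2}$. It contributes $Z/M=F_0(n,M)$ to the fidelity, so $\Fq\ge F_0$.

For the converse, let $\ell$ be a certificate of order $w$ and level $\lambda$, and put $T=\ell[z(g)^{\mathsf N}]$. On the eigenspace $\mathsf N=j$, this operator equals $\mu_j$. Hence $(VV^\dagger)^{\otimes n}\le\lambda I+T$. By Lemma~\ref{lem:boson},
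\begin{equation}\label{eq:rj}
T=\sum_{j<w}r_jS_j,\qquad r_j=(1+\beta)^j\sum_{i=0}^{w-1-j}\binom{n+j+i-1}{i}(-\beta)^i\,\ell_{j+i}.
\end{equation}
Proposition~\ref{prop:oneshot} yields
\begin{equation}\label{eq:lossbound}
\Fp(n,M)\le\lambda+\frac1M\sum_{j<w}N_j|r_j|
\end{equation}
for all $M$. We have $N_j\binom{n+j+i-1}{i}=N_{j+i}\binom{j+i}{j}$ and $1+2\beta=1/(1-2\eta)$. The binomial theorem then gives
\begin{equation}\label{eq:sums}
\sum_jN_jr_j=\sum_sN_s\ell_s,\qquad\sum_jN_j|r_j|\le\sum_s\frac{N_s|\ell_s|}{(1-2\eta)^s}.
\end{equation}
Part (c) follows from the second relation and Lemma~\ref{lem:cert}.

For (a) and (b), decreasing $w$ preserves the conditions involving $\eta$. We may thus assume that $M$ lies in the range of \eqref{eq:F0shell}. Take $\ell_s=\eta^s-\eta^w$ and $\lambda=\eta^w$.

For $s\le w-1\le1/\eta-2$, the inequality $-\ln(1-2\eta)\le2\eta/(1-2\eta)$ gives $(1-2\eta)^{-s}\le\mathrm e^2$. Applying \eqref{eq:lossbound} with $M'$ in place of $M$, and comparing with \eqref{eq:F0shell}, proves (b).

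For (a), it suffices by \eqref{eq:F0shell}, \eqref{eq:lossbound} and the first relation in \eqref{eq:sums} to show that $r_j\ge0$. This is clear for $j=w-1$. For $j\le w-2$, note that $\ell_{s+1}\le\eta\ell_s$. The ratio of consecutive absolute values in the alternating sum \eqref{eq:rj} is therefore at most
\begin{equation}
\frac{n+j+i}{i+1}\,\beta\eta\le(n+w-2)\frac{\theta^2}{1-\theta^2}\le1.
\end{equation}
The last step is the hypothesis $n+w\le\theta^{-2}+1$. The first term of the sum is positive, so $r_j\ge0$.
\end{proof}

As an illustration, take $\eta=0.1$, $n=50$ and $M=1326$, which is the number of Fock states with at most two photons. The optimal fidelity is $18.75/1326\approx0.0141$, whereas the right-hand side of \eqref{eq:kdww} is about $0.1007$. Within the range of part (a), no error-correcting code of any energy improves on the truncated squeezed state, and forward classical communication does not help.

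\subsection{The staircase for erasure, amplitude damping and pure loss}

For $\eta<1/2$ and $w\ge0$, let
\begin{equation}
\alpha_w\coloneqq\max_{r\ge0}\Pr\{\Bin(w+2r,\eta)\ge w+r\}.
\end{equation}
Taking $r=0$ shows that $\alpha_w\ge\eta^w$. By the complete intersection theorem \cite{AK97,Fil17}, $\alpha_w$ is the largest $\eta$-biased measure of a $w$-intersecting family, although we do not use this fact.

\begin{theorem}\label{thm:stairs}
Let $0<\eta<1/2$. Consider the erasure channel of dimension $d\ge2$, or the amplitude damping or pure-loss channel, for which we set $d=2$. If an integer $w\ge0$ satisfies
\begin{equation}\label{eq:step}
\lambda_{w+1}<1-\varepsilon<\alpha_w,
\end{equation}
then there are $C$ and $n_0$, depending only on $\eta$, $\varepsilon$ and $w$, such that for all $n\ge n_0$,
\begin{equation}\label{eq:stairs}
w\log_2(nd)-C\le\log_2\Mq(n,\varepsilon)\le\log_2\Mp(n,\varepsilon)\le w\log_2(nd)+C.
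\end{equation}
The upper bound needs only the first inequality in \eqref{eq:step}, and the lower bound needs only the second.

Condition \eqref{eq:step} holds if $w\le1/\eta-2$ and $\eta^{w+1}<1-\varepsilon<\eta^w$. If $\eta\le1/7$, then for every $w\ge0$ the interval in \eqref{eq:step} is nonempty and $\lambda_{w+1}<6\alpha_{w+1}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:converse}(b) or Theorem~\ref{thm:loss}(c), with $w+1$ in place of $w$. The amplitude damping channel inherits the bound for the pure-loss channel.

For the lower bound, we may assume that $w\ge1$. Fix an $r$ that attains $\alpha_w$, and let $m=w+2r$. For every prime $q\ge m$, there is a quantum MDS code that encodes $w$ systems of dimension $q$ into $m$ such systems and corrects any $r$ erasures \cite{GBR04}. Over $m$ uses of a $q$-dimensional erasure channel, it has $M=q^w$ and fidelity at least $\alpha_w$. We simulate these $m$ uses with $m$ disjoint groups of $\lfloor n/m\rfloor$ channel uses.

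For the pure-loss and amplitude damping channels, one photon in a group of modes undergoes exactly an erasure channel of dimension $\lfloor n/m\rfloor$.

For the erasure channel, divide a group into blocks of $L$ uses. Given a block $a$ and a symbol $f\in\{1,\ldots,d-1\}$, encode $|a,f\rangle$ as the uniform superposition of the strings that have one $f$ in block $a$ and zeros elsewhere. Bob sees which positions survive; let $L_a$ be their number in block $a$. He maps the uniform superposition of $f$ over these positions to $|a,f\rangle$, and he maps the all-zero string to $|\bot\rangle$.

For a given erasure pattern, the branch in which the excitation arrives has the Kraus operator
\begin{equation}
Y=\sum_{a,f}\sqrt{L_a/L}\,|a,f\rangle\!\langle a,f|,
\end{equation}
and the other branch outputs $|\bot\rangle$. Averaging over patterns gives $\mathbb EY^2=\eta I$ and $\mathbb EY=\sqrt{\eta_L}\,I$. Here $\eta_L\le\eta$, and $\eta_L\to\eta$ as $L\to\infty$ by the law of large numbers.

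The map $\mathbb E[Y(\cdot)Y]-\eta_L\operatorname{id}$ is completely positive, since it is the average of conjugation by $Y-\mathbb EY$. The simulated channel is thus a mixture in which the ideal erasure channel has weight $\eta_L/\eta$. Its dimension is $(d-1)\lfloor n/(mL)\rfloor$. Choose $L$ so that $(\eta_L/\eta)^m\alpha_w\ge1-\varepsilon$.

In all three cases, once $n\ge n_0$, Bertrand's postulate provides a prime $q\ge m$ that is at most the simulated dimension and at least a constant multiple of $nd$. This proves \eqref{eq:stairs}.

If $w\le1/\eta-2$, then $\lambda_{w+1}=\eta^{w+1}$, which gives the stated sufficient condition for \eqref{eq:step}. The claims for $\eta\le1/7$ are checked in Appendix~\ref{app:compare}.
\end{proof}

\begin{remark}
The erasure channel with $\eta=1/k$ is $k$-extendible. For $k\ge3$, Theorem~\ref{thm:stairs} therefore shows that neither the constant $k^{-w}$ nor the power of $n$ in \eqref{eq:intro} can be lowered. The range $w\le k-1$ cannot be enlarged either, because
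\begin{equation}
\Pr\{\Bin(w+2,\eta)\ge w+1\}-\eta^w=\eta^w(1-\eta)\big((w+1)\eta-1\big).
\end{equation}
When $w>1/\eta-1$, a code with two redundant excitations has $M=\Omega(n^w)$ and fidelity bounded away from $\eta^w$ from above.
\end{remark}

\section{Conclusions}\label{sec:concl}

The error $1-1/k$, at which the converse of \cite{KDWW19,KDWW21} stops, is the first of the thresholds $1-k^{-w}$ with $w\le k-1$. We proved the corresponding converses for all finite-dimensional $k$-extendible channels, and for $k\ge3$ we matched them with erasure codes. For the pure-loss channel, the same method gives the optimal fidelity exactly under the conditions of Theorem~\ref{thm:loss}(a).

We leave two questions open. First, does Theorem~\ref{thm:loss}(a) hold without the restriction on $n$? For $w\ge2$ and large $n$, some coefficients $r_j$ are negative, so our certificate is no longer tight. Second, for $w>1/\eta-1$, the fidelity at which $M$ of order $n^w$ becomes possible lies between $\alpha_w$ and $\lambda_w$. If it equals $\alpha_w$, then the complete intersection theorem extends to quantum codes. Otherwise, some quantum code outperforms every classical $w$-intersecting access structure.

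\appendix

\section{The monogamy of privacy tests}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Choose a protocol and a state $\sigma_{XE}$ that give key fidelity greater than $F'$. Dephasing $X$ does not decrease the fidelity, so we may take $\sigma$ to be classical on $X$. The root fidelity is then $\sum_x\sqrt{p(x)p'(x)F_x}$, where $p$ and $p'$ are probability distributions and $F_x$ is the conditional fidelity. Thus $F_x>F'$ for some $x$, which we fix.

Let $\phi\in K\otimes S\otimes A$ purify $\rho^x_{KA}$, with $S$ infinite-dimensional, and put $R=KS$. Let $W:B\to\hat K\otimes G$ be an isometric extension of $\mathcal D^x$. Let $\chi\in S\otimes G\otimes E$ purify $\sigma^x_E$, and set $\psi_m=\langle m,m|_{K\hat K}WV\phi$. Then
\begin{equation}
\sqrt{F_x}=\frac1{\sqrt M}\sum_m\Big\|\sqrt{\Tr_{SG}|\psi_m\rangle\!\langle\psi_m|}\sqrt{\sigma^x_E}\Big\|_1.
\end{equation}
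By Uhlmann's theorem, there are unitaries $U_m$ on $SG$ for which $\langle U_m\chi|\psi_m\rangle$ is real and arbitrarily close to the $m$th trace norm. Define the isometry
\begin{equation}
\mathsf L=\frac1{\sqrt M}\sum_m|m,m\rangle_{K\hat K}\otimes U_m,
\end{equation}
the projector $P=\mathsf L\mathsf L^\dagger$, and the test $\Lambda=W^\dagger PW$. For a suitable choice of the $U_m$,
\begin{equation}
\langle V\phi|\Lambda|V\phi\rangle\ge|\langle\mathsf L\chi|WV\phi\rangle|^2\ge F'.
\end{equation}

Use primes for the corresponding objects of the second receiver, which share the systems $K$ and $S$. We have
\begin{equation}
\mathsf L^\dagger\mathsf L'=\frac1M\sum_m|m\rangle_{\hat K'}\langle m|_{\hat K}\otimes U_m^\dagger U'_m.
\end{equation}
This is $1/M$ times a unitary, so $\|PP'\|=1/M$. With $\mathbf W=W\otimes W'$, we also have $\Lambda_{RB}\Lambda_{RB'}=\mathbf W^\dagger PP'\mathbf W$. Consequently,
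\begin{equation}
|\langle a|\Lambda_{RB}\Lambda_{RB'}|b\rangle|\le\|P\mathbf Wa\|\,\|PP'\|\,\|P'\mathbf Wb\|,
\end{equation}
which is \eqref{eq:monogamy}.
\end{proof}

\section{Certificates of arbitrary order}\label{app:cert}

\begin{proof}[Proof of Lemma~\ref{lem:cert}(b)]
For any $\ell$ of order $w$, the numbers $\mu_j=\ell[z^j]$ have the generating function
\begin{equation}
\mu(x)=\sum_j\mu_jx^j=\sum_{s<w}\ell_s\frac{(1+\theta)^sx^s}{(1+\theta x)^{s+1}}.
\end{equation}
These $w$ fractions are linearly independent. Hence every rational function that has denominator $(1+\theta x)^w$ and vanishes at infinity arises in this way.

The hypotheses imply that $v\coloneqq w-1\ge1$. Put
\begin{equation}
f(x)=\Big(\frac{x+\theta}{1+\theta x}\Big)^v=\sum_{j\ge0}c_jx^j,\qquad\tau=\frac{v(1-\theta^2)}{\theta},
\end{equation}
and choose
\begin{equation}
\mu(x)=1+\frac{\theta^v}{\tau}(1-x^2)f'(x)=1+\theta^w\,\frac{(1-x^2)(x+\theta)^{w-2}}{(1+\theta x)^w},
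\end{equation}
which has the required form. Set $u_j=jc_j$ and $u_{-1}=0$. Then $\mu_j-\delta_{j0}=\theta^v(u_{j+1}-u_{j-1})/\tau$. Since $\lambda_w=\theta^v\sqrt{2/\tau}$, it suffices to prove that
\begin{equation}\label{eq:goal}
|u_{j+1}-u_{j-1}|\le\sqrt{2\tau}\qquad\text{for all }j\ge0.
\end{equation}

The equation $(x+\theta)(1+\theta x)f'=\theta\tau f$ gives $u_1=\tau c_0>0$ and
\begin{equation}
u_{j+1}+u_{j-1}=\gamma_ju_j,\qquad\gamma_j=\frac\tau j-\theta-\frac1\theta\qquad(j\ge1).
\end{equation}
The sequence $\gamma_j$ decreases from $\gamma_1\ge-2\theta>-2$ to a limit below $-2$. For $j\ge1$, define
\begin{equation}
H_j\coloneqq u_j^2-u_{j-1}u_{j+1}=u_j^2+u_{j\pm1}^2-\gamma_ju_ju_{j\pm1}.
\end{equation}
Then $H_1=\tau c_0c_1$ and $H_{j+1}-H_j=(\gamma_j-\gamma_{j+1})u_ju_{j+1}=\tau c_jc_{j+1}$. Because $|f|=1$ on the unit circle, we have $\sum_jc_j^2=1$ and $\sum_jc_jc_{j+1}=0$. It follows that
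\begin{equation}
H_j=\frac\tau2\Big(\sum_{i<j}c_ic_{i+1}-\sum_{i\ge j}c_ic_{i+1}\Big)\le\frac\tau2.
\end{equation}
We now distinguish three ranges of $j$.

If $|\gamma_j|\le2$, then $(u_{j+1}-u_{j-1})^2=4H_j+(\gamma_j^2-4)u_j^2\le2\tau$.

Let $p\ge1$ be the first index with $\gamma_p\le2$. By induction from $u_0=0<u_1$, the increments $u_j-u_{j-1}$ are positive and increasing for $1\le j\le p$. Moreover, $(u_p-u_{p-1})^2\le H_p\le\tau/2$. This gives \eqref{eq:goal} for $0\le j<p$.

Let $p'$ be the last index with $\gamma_{p'}\ge-2$. For $j>p'$, we have $|u_{j+1}|+|u_{j-1}|\ge2|u_j|$. Thus $|u_j|$ is convex on $j\ge p'$. It tends to zero, so both $|u_j|$ and its decrements are nonincreasing there. The recurrence then forces $u_ju_{j+1}\le0$ for $j\ge p'$. Hence
\begin{equation}
(|u_{p'}|-|u_{p'+1}|)^2\le H_{p'}\le\tau/2,
\end{equation}
and $|u_{j+1}-u_{j-1}|=|u_{j-1}|-|u_{j+1}|$ for $j>p'$. This gives \eqref{eq:goal} in the remaining range.
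\end{proof}

\section{Comparison of the thresholds}\label{app:compare}

We first bound $\alpha_w$ from below. Take $r=\lfloor(w+1)\eta/(1-2\eta)\rfloor$ and $m=w+2r$. Then $r\le(m+1)\eta<r+1$, so $r$ is a mode of $\Bin(m,\eta)$. The variance of this distribution is
\begin{equation}
\nu=m\eta(1-\eta)\le\frac{(w+2\eta)\theta}{1-\theta^2}.
\end{equation}

An integer-valued random variable of variance $\nu$ has an atom of size $p_{\max}\ge(1+12\nu)^{-1/2}$. To see this, add an independent uniform variable on $[0,1]$. The sum has variance $\nu+1/12$ and density at most $p_{\max}$, and any such density has variance at least $1/(12p_{\max}^2)$.

Since $\Pr\{\Bin(m,\eta)=w+r\}=\theta^w\Pr\{\Bin(m,\eta)=r\}$, we obtain
\begin{equation}
\alpha_w\ge\underline\alpha_w\coloneqq\theta^w\Big(1+\frac{12(w+2\eta)\theta}{1-\theta^2}\Big)^{-1/2}.
\end{equation}

Now let $\eta\le1/7$, so that $\theta\le1/6$. We must show that $\lambda_w<\alpha_{w-1}$ and $\lambda_w<6\alpha_w$ for every $w\ge1$. If $w\theta\le1$, both follow from $\lambda_w=\eta^w$ and $\alpha_j\ge\eta^j$.

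If $w\theta>1$, then $w\ge7$, $(w-1)\theta>5/6$ and $(w+2\eta)/(w-1)\le17/14$. Therefore
\begin{equation}
\frac{\lambda_w^2}{\underline\alpha_w^2}=\frac{2}{1-\theta^2}\left(\frac1{(w-1)\theta}+\frac{12(w+2\eta)}{(w-1)(1-\theta^2)}\right)\le\frac{72}{35}\left(\frac65+15\right)<36.
\end{equation}
Thus $\lambda_w<6\underline\alpha_w\le\underline\alpha_{w-1}$, which implies both claims.

\end{document}
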